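# THE GAINS FROM SINGLE COMMODITY TRADE WITHIN BLOCS OF BOUNDED SIZE

Claude

*Autonomous unpublished manuscript*

Suppose that $N$ regions trade one commodity at linear transportation costs obeying the triangle inequality, and that the slopes of their decreasing price curves lie within a factor $\rho$ of one another. For every $k\ge2$ the regions can be divided into blocs of at most $k$ members, with no trade between blocs, which realize at least the fraction $(k-1)/(k-1+\rho)$ of the gains from unrestricted trade. For equal slopes this is $1-1/k$. For every $k$ and $\rho$, no larger fraction holds for all $N$. The blocs are found by a tree cutting algorithm.

*Key words:* Network Flows, Spatial Price Equilibrium, Coalitions, Worst Case Analysis.

## 1. Introduction

In the spatial equilibrium model of Samuelson [7] and of Takayama and Judge [9], equilibrium trade flows maximize a net social payoff, whose value measures the gains from trade. Glassey [3] showed that the equilibrium can be taken to consist of self-contained coalitions, each trading along a tree in which exporters and importers alternate. He computed it by merging small coalitions into larger ones.

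A single coalition may end up containing every region. We ask how much such large coalitions contribute. Let $V$ be the gains from unrestricted trade. Let $V_k$ be the largest gains attainable when the regions are divided into blocs of at most $k$ members that do not trade with one another. We prove that
$$
V_k\ \ge\ \frac{k-1}{k-1+\rho}\,V \tag{1}
$$
whenever the costs obey the triangle inequality and the slopes of the price curves, linear or not, differ by a factor of at most $\rho$. The constant is best possible. With equal slopes, disjoint pairs always realize half of the gains and blocs of ten realize ninety percent, whatever the number of regions, their locations and their prices without trade.

That small groups can realize most of the gains from cooperation is a familiar theme in the theory of large economies; see Mas-Colell [5] and the survey of Wooders [10]. The estimates there are additive and per capita. They do not bound $V_k/V$, and in our extremal examples the gains per capita tend to zero. The $t$-wise optimality of Goldman and Starr [4] concerns overlapping groups, whereas our blocs are disjoint.

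The closest multiplicative bound known to us concerns zero transportation costs and equal slopes. The problem is then to maximize the variance within groups, which is the anticlustering problem of Späth [8]. If $k$ divides $N$, a random partition into groups of size $k$ retains at least $1-1/k$ of the variance on average. With transportation costs a random partition can lose nearly everything, since a region may have only one useful partner. We know of no earlier bound independent of $N$ in that setting.

Section 3 treats equal slopes by cutting Glassey's trees one arc at a time, and Section 4 deduces (1). Section 4 also derives a sharp theorem on the random rounding of transportation plans. Section 5 reverses a sequence of cuts. For equal slopes and generic prices, this gives a run of Glassey's algorithm that never splits a coalition and satisfies a bound like (1) for all $k$ at once.

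## 2. Gains from trade

Let $x_{ij}\ge0$ be the shipment from region $i$ to region $j$, and let
$$
y_i=\sum_j x_{ji}-\sum_j x_{ij}
$$
be the net import of $i$. The net imports of flows $x'$, $x^*$, $X$ are written $y'$, $y^*$, $Y$. The norm $\|\cdot\|$ is Euclidean, and $u_+=\max(u,0)$. We make two assumptions.

**(H1)** The unit costs satisfy $c_{ij}\ge0$, $c_{ii}=0$ and $c_{il}\le c_{ij}+c_{jl}$. They need not be symmetric.

**(H2)** The price in region $i$ is $p_i=P_i(y_i)$, where for all $i$ and all real $u<u'$,
$$
0<b_{\min}\le\frac{P_i(u)-P_i(u')}{u'-u}\le b_{\max}.
$$

Put $\rho=b_{\max}/b_{\min}$. The model of [3] is the linear case $P_i(u)=a_i-b_iu$. The net social payoff is
$$
z(x)=\sum_i\int_0^{y_i}P_i(u)\,du-\sum_{i,j}c_{ij}x_{ij},
$$
and $V$ is its maximum over $x\ge0$. The maximizers are the equilibria, that is, the flows for which
$$
p_j-p_i\le c_{ij}\quad\text{for all } i,j,\quad\text{with equality if } x_{ij}>0. \tag{2}
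$$

Fix an integer $k\ge2$ and write $K=k-1$. A flow is *$k$-limited* if every connected component of its support, with directions ignored, has at most $k$ nodes. Thus $V_k$ is the maximum of $z$ over nonnegative $k$-limited flows.

A directed forest is *alternating* if its nodes are classified as exporters and importers, and every arc goes from an exporter to an importer. For a nonnegative flow on such a forest,
$$
|y_i|=\sum_{e\text{ incident to }i}x_e . \tag{3}
$$

Some equilibrium is carried by an alternating forest. In the linear case this is [3, Lemmas 1 and 2], and the reason is the same under (H2). By (H1), a cheapest flow with given net imports can be chosen to ship directly from exporters to importers. A basic optimal solution of this transportation problem is carried by a forest.

## 3. A tree cutting algorithm

In this section $F$ is an alternating forest, and we consider nonnegative flows on $F$ with the objective
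$$
\varphi(x)=\langle g,x\rangle-\tfrac12\|y\|^2, \tag{4}
$$
where the arc profits $g_e$ are arbitrary real numbers. The maximum is attained, by (3). For linear curves with all $b_i=1$, the payoff $z$ has this form with $g_{ij}=a_j-a_i-c_{ij}$.

Let $T$ be an alternating tree with $n\ge2$ nodes, carrying a flow $x\ge0$. Zero flows are allowed. For an arc $e$, let $s_e$ be the number of nodes in the smaller of the two parts of $T-e$.

To *cut* $e$ means to delete it and, on each part, to subtract from $y$ its mean over that part. The resulting vector $y'$ sums to zero on each part, so it determines unique flows $x'$ on the remaining arcs. If the parts have $s=s_e$ and $m=n-s$ nodes, the two means have absolute values $x_e/s$ and $x_e/m$. Hence
$$
\|y\|^2-\|y'\|^2=\ell^2,\qquad\text{where }\ \ell=x_e\sqrt{n/(sm)} . \tag{5}
$$

A cut may produce negative flows. The following choice of arc prevents this.

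**Lemma 1.** *Let $r\ge1$. If $e$ minimizes $x_e/\min(s_e,r)$ over the arcs of $T$, then cutting $e$ leaves all flows nonnegative.*

**Proof.** Let $\alpha$ be the minimum, and put $\psi(j)=\min(j,n-j,r)$. Then $\psi(j)/j$ is nonincreasing. Consider a part of $T-e$ with $t$ nodes, so that $x_e=\alpha\psi(t)$, and an arc $e'$ in this part. The side of $e'$ away from $e$ has $j<t$ nodes, and the cut changes its total net import by $\pm jx_e/t$. Therefore
$$
x'_{e'}\ge x_{e'}-jx_e/t\ge\alpha\bigl(\psi(j)-j\psi(t)/t\bigr)\ge0. \qquad\square
$$

**Algorithm C**

*Step 0.* Let $x$ maximize (4). Delete the arcs of $F$ that carry no flow.

*Step 1.* If every tree has at most $k$ nodes, stop and call the current flow $x^*$. Otherwise choose a tree $T$ with $n>k$ nodes, and put $r=n-k$.

*Step 2.* Cut an arc of $T$ that attains
$$
\alpha=\min_e\frac{x_e}{\min(s_e,r)}, \tag{6}
$$
and go to Step 1.

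The number $r$ is the excess size of $T$, so (6) is the least flow given up per unit of excess removed. Truncating sizes at the unmet requirement is a standard device for covering problems; see [1]. There are fewer than $N$ cuts, and each takes $O(N)$ arithmetic operations.

**Example.** Take four regions with $a=(17,28,10,27)$ and all $b_i=1$. Let $c_{12}=c_{32}=c_{34}=1$, and let all other shipments cost 2. The equilibrium is
$$
(x_{12},x_{32},x_{34})=(3,4,6),\qquad y=(-3,7,-10,6),\qquad V=97 .
$$
For $k=3$ the ratios in (6) are $3,4,6$. Arc $(1,2)$ is cut, leaving $y^*=(0,6,-11,5)$ and payoff 91. For $k=2$ the ratios are $3,2,6$. Arc $(3,2)$ is cut, leaving $y^*=(-5,5,-8,8)$ and payoff 89.

### The reserve of a tree

To add up the losses (5) we use a potential function. For $w\in\mathbb R^n$, let $w^\circ$ be $w$ minus its mean. For $y\in\mathbb R^n$ with sum zero, define the *reserve*
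$$
R(y)=\max_{w\in\mathbb R^n}\Bigl\{2\langle y,w\rangle-\|w^\circ\|^2-h_n\|w\|_1^2\Bigr\},
\qquad h_n=\frac{(n-k)_+(n-1)}{nK}. \tag{7}
$$
Always $R(y)\ge0$, and $R(y)=\|y\|^2$ if $n\le k$. We shall show that the sum of $K\|y\|^2+R(y)$ over the trees never decreases.

In Lemmas 2–4, $T$ is the tree chosen in Step 1, $y$ is its current vector of net imports, and $R=R(y)$. Note that $r+K=n-1$. Let $w$ attain the maximum in (7), and define $f$, $A$ and $\theta$ by
$$
f=y-w^\circ,\qquad A=\|w\|_1=\frac{\theta Kn}{n-1}.
$$
Then $f$ sums to zero and $h_nA=\theta r$.

**Lemma 2.** *The following relations hold:*

(a) $R=\langle y,w\rangle=\|w^\circ\|^2+h_nA^2\le Kn\theta^2$;

(b) $|f_i|\le\theta r$ *for every* $i$;

(c) $\|y\|^2-R=\|f\|^2+h_nA^2\ge nr\theta^2$.

**Proof.** The equalities in (a) express the optimality of $w$ among its positive multiples. Writing $w$ as a combination of coordinate vectors gives $\|w^\circ\|\le A\sqrt{(n-1)/n}$. Since $(n-1)/n+h_n=(n-1)^2/(nK)$, the inequality in (a) follows.

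Adding $\varepsilon$ to $w_i$ changes the expression in (7) by at least $2\varepsilon f_i-2h_nA|\varepsilon|-O(\varepsilon^2)$. The change cannot be positive, which proves (b).

By (a), $\langle f,w^\circ\rangle=\langle f,w\rangle=h_nA^2$. Expanding $\|y\|^2=\|f+w^\circ\|^2$ now gives the equality in (c). The same relation shows that $\|f\|_\infty\ge h_nA=\theta r$. A vector with sum zero satisfies $\|f\|^2\ge\|f\|_\infty^2\,n/(n-1)$, so
$$
\|f\|^2+h_nA^2\ge\frac{\theta^2n(r^2+rK)}{n-1}=nr\theta^2. \qquad\square
$$

The next lemma relates the reserve to the flows. It depends on the alternating orientation of the arcs.

**Lemma 3.** *If $r\ge2$, then $\theta\ge\alpha$. For every $r\ge1$, we have $\|y\|^2-R\ge nr\alpha^2$.*

**Proof.** First let $r\ge2$. Root $T$ at a centroid, that is, a node whose removal leaves no component with more than $n/2$ nodes. Then $s_e$ is the number of nodes below $e$. The root and the arcs with $s_e>r$ form a subtree. Let $Q$ be its node set and $q=|Q|$.

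Each of the $q-1$ arcs inside $Q$ carries at least $\alpha r$. Each arc $e$ with exactly one end in $Q$ carries at least $\alpha s_e$, and these $s_e$ sum to $n-q$. Let $\sigma_i$ be $1$ for importers in $Q$, $-1$ for exporters in $Q$, and $0$ outside $Q$. By (3) and Lemma 2(b),
$$
\alpha\bigl(n-q+2r(q-1)\bigr)\le\langle\sigma,y\rangle
=\langle\sigma,f\rangle+\langle\sigma^\circ,w\rangle
\le q\theta r+\|\sigma^\circ\|_\infty A. \tag{8}
$$

If $q=1$, then $\|\sigma^\circ\|_\infty=(n-1)/n$, and (8) reads $\alpha(n-1)\le\theta(r+K)=\theta(n-1)$.

If $q\ge2$, then $Q$ contains both an exporter and an importer, so $\|\sigma^\circ\|_\infty\le1+(q-2)/n$. Also $A\le\theta k\le\theta(n-2)$. Hence (8) gives
$$
\alpha\bigl(qr+n-2+(r-1)(q-2)\bigr)\le\theta\bigl(qr+n-2+(q-2)\bigr).
$$
In both cases $\theta\ge\alpha$. The second assertion, for $r\ge2$, follows from Lemma 2(c).

Now let $r=1$, so that $1/h_n=n(n-2)/(n-1)$. This time let $\sigma$ be the indicator vector of all the importers. Then
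$$
\alpha(n-1)\le\sum_e x_e=\langle\sigma,y\rangle\le\|\sigma^\circ\|\,\|f\|+\|\sigma^\circ\|_\infty A .
$$
By the Cauchy–Schwarz inequality and Lemma 2(c),
$$
\alpha^2(n-1)^2\le\Bigl(\|\sigma^\circ\|^2+\|\sigma^\circ\|_\infty^2/h_n\Bigr)\bigl(\|y\|^2-R\bigr).
$$
Let $j\le n-1$ be the larger of the number of exporters and the number of importers. The first factor on the right is
$$
\frac{j(n-j)}n+\frac{j^2(n-2)}{n(n-1)}=\frac jn\Bigl(n-\frac j{n-1}\Bigr).
$$
This increases with $j$ for $j\le n-1$, so it is at most $(n-1)^2/n$. Hence $\|y\|^2-R\ge n\alpha^2$. $\square$

**Lemma 4.** *Let $y^1$ and $y^2$ be the net imports on the two parts after the cut in Step 2. Then*
$$
R(y^1)+R(y^2)\ge R+K\ell^2 .
$$

**Proof.** Let the parts $T_1$ and $T_2$ have $m$ and $s$ nodes, with $m\ge s$.

*Case 1: $m\le k$.* Then $r\le s\le m\le k$ and $s+m=r+k$, so $sm\ge rk$. The cut arc carries $\alpha r$. By (5) and Lemma 3,
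$$
k\ell^2\le nr\alpha^2\le\|y\|^2-R .
$$
Both parts have at most $k$ nodes, so $R(y^1)+R(y^2)=\|y\|^2-\ell^2\ge R+K\ell^2$.

*Case 2: $m>k$.* Then $s<r$, so $r\ge2$ and the cut arc carries $\alpha s$. Put
$$
\gamma=\sqrt{\frac{sn}{m}},\qquad t=\frac{n-1}{m-1},\qquad \mu=\frac K{m-1}<1 .
$$
Then $tA=\theta n\mu$, and Lemma 3 gives $\ell=\alpha\gamma\le\theta\gamma$.

Write $y=y'+\ell d$, where $d$ is a unit vector that sums to zero and is constant on each part. Its entries have absolute value $\gamma/n$ on $T_1$ and $\gamma m/(ns)$ on $T_2$. Put $\eta=\langle d,w\rangle$. Let $\xi A$, with $0\le\xi\le1$, be the sum of $|w_i|$ over $T_2$.

Use the restrictions of $tw$ to the two parts as trial vectors in (7). We have $\langle y',w\rangle=R-\ell\eta$. The centered restrictions of $w$ have total squared norm $\|w^\circ\|^2-\eta^2=R-h_nA^2-\eta^2$. Consequently the quantity $D=R(y^1)+R(y^2)-R-K\ell^2$ satisfies
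$$
D\ge-(t-1)^2R+\Bigl[(\ell-t\eta)^2-k\ell^2\Bigr]+t^2A^2\Bigl[h_n-h_m(1-\xi)^2-h_s\xi^2\Bigr]. \tag{9}
$$
We estimate the three terms, using the abbreviation
$$
E=\theta^2n\mu(1-\mu)\,\xi\,\frac{m-s}m\ \ge0 .
$$

For the first term, Lemma 2(a) gives
$$
-(t-1)^2R\ge-\theta^2\frac{Kns^2}{(m-1)^2}. \tag{10}
$$

For the second term, the entries of $d$ show that
$$
t|\eta|\le\eta_0:=\theta\gamma\mu\Bigl(1+\xi\,\frac{m-s}s\Bigr).
$$
Thus $(\ell-t\eta)^2\ge(\ell-\eta_0)_+^2$. The function $u\mapsto(u-\eta_0)_+^2-ku^2$ is nonincreasing for $u\ge0$, so we may replace $\ell$ by $\theta\gamma$. Bounding the convex function $u_+^2$ below by its tangent at $1-\mu$, we obtain
$$
\begin{aligned}
(\ell-t\eta)^2-k\ell^2
&\ge\theta^2\gamma^2\Bigl[\Bigl(1-\mu-\mu\xi\,\frac{m-s}s\Bigr)_+^2-k\Bigr]\\
&\ge\theta^2\,\frac{sn}m\bigl[(1-\mu)^2-k\bigr]-2E .
\end{aligned} \tag{11}
$$

For the third term, note that $h_j/j=(1-k/j)_+(1-1/j)/K$ is nondecreasing in $j$. Hence
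$$
h_m(1-\xi)^2+h_s\xi^2\le h_m(1-\xi)+h_s\xi\le h_m\Bigl(1-\xi\,\frac{m-s}m\Bigr).
$$
Since $\mu h_m=(1-\mu)(m-1)/m$, the third term of (9) is at least
$$
\theta^2n^2\mu^2(h_n-h_m)+\frac{n(m-1)}mE . \tag{12}
$$

Add (10), (11) and (12). The coefficient of $E$ is nonnegative, because $n>m\ge3$. The remaining terms sum to $\theta^2n/\bigl(m(m-1)^2\bigr)$ times
$$
-Kms^2+s(m-k)^2-ks(m-1)^2+Km(n-k)(n-1)-Kn(m-k)(m-1).
$$
This expression vanishes. To see it, put $u=m-k$ and $M=m-1=u+K$, and substitute $n=m+s$. The first, fourth and fifth terms sum to $Ks(u+mM)$, so the total is
$$
s\bigl(Ku+u^2+KM+KM^2-kM^2\bigr)=s\bigl(M^2+KM^2-kM^2\bigr)=0 .
$$
Therefore $D\ge0$. $\square$

**Theorem 1.** *Let $F$ be an alternating forest, and let $x$ maximize (4) over the nonnegative flows on $F$. Algorithm C produces a nonnegative $k$-limited flow $x^*$ on $F$ with*
$$
\varphi(x^*)=\tfrac12\|y^*\|^2\ge\Bigl(1-\frac1k\Bigr)\varphi(x).
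$$

**Proof.** The flows remain nonnegative by Lemma 1. By (5) and Lemma 4, the sum of $K\|\cdot\|^2+R(\cdot)$ over the current trees never decreases. Initially it is at least $K\|y\|^2$, and at termination it equals $k\|y^*\|^2$. So $\|y^*\|^2\ge(1-1/k)\|y\|^2$.

Optimality of $x$ gives $g_{ij}=y_j-y_i$ on every arc retained in Step 0. Any flow $x'$ on those arcs therefore has
$$
\varphi(x')=\langle y,y'\rangle-\tfrac12\|y'\|^2 .
$$
After any sequence of cuts, the current vector $y'$ equals $y$ minus its means over the current trees. This is an orthogonal projection of $y$, so $\langle y,y'\rangle=\|y'\|^2$ and
$$
\varphi(x')=\tfrac12\|y'\|^2. \tag{13}
$$
Applying (13) to $x$ and $x^*$ completes the proof. $\square$

## 4. Unequal slopes and nonlinear curves

The general case reduces to Theorem 1. We bound the payoff below by a function of the form (4), plus a constant, which touches it at a suitable fraction of the equilibrium flow.

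**Theorem 2.** *Under* (H1) *and* (H2), *for every $k\ge2$,*
$$
V_k\ge\frac{k-1}{k-1+\rho}\,V .
$$
*For every $k\ge2$ and $\rho\ge1$, no larger constant is valid for all $N$, even with linear curves and zero costs.*

**Proof.** Choose the unit of money so that $b_{\max}=1$ and $b_{\min}=1/\rho$. Let $x$ be an equilibrium carried by an alternating forest $F$, and put $\lambda=K/(K+\rho)$.

By (H2), $z(x')+\frac12\|y'\|^2$ is a convex differentiable function of the flow $x'$ on $F$. Let $g$ be its gradient at $\lambda x$, and define $\varphi$ by (4). The tangent inequality says that
$$
z(x')-z(\lambda x)\ge\varphi(x')-\varphi(\lambda x) \tag{14}
$$
for all flows $x'$ on $F$.

Run Algorithm C with this objective. By Theorem 1, its output satisfies
$$
\varphi(x^*)\ge\frac Kk\max\varphi\ge\frac Kk\,\varphi\Bigl(\frac kK\lambda x\Bigr)=\varphi(\lambda x)-\frac{\lambda^2}{2K}\|y\|^2. \tag{15}
$$

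By (H2) again, $z(x')+\|y'\|^2/(2\rho)$ is concave. It vanishes at the zero flow, so
$$
z(\lambda x)\ge\lambda V+\frac{\lambda(1-\lambda)}{2\rho}\|y\|^2. \tag{16}
$$
Since $(1-\lambda)/\rho=\lambda/K$, inequalities (14)–(16) give $z(x^*)\ge\lambda V$.

For sharpness, let all costs be zero. Take one region with $a=1$ and $b=1/\rho$, and $M\ge K$ regions with $a=2$ and $b=1$. A bloc without the first region gains nothing. A bloc consisting of the first region and $j\ge1$ others gains
$$
\max_u\Bigl(u-\frac{u^2}{2\rho}-\frac{u^2}{2j}\Bigr)=\frac{\rho j}{2(\rho+j)} .
$$
Hence $V_k/V=\lambda(1+\rho/M)$, which tends to $\lambda$ as $M\to\infty$. $\square$

In particular, suppose payoffs are assigned to the regions so that every group of at most $k$ of them receives at least what it could gain by trading alone. Summing over the blocs shows that the total payoff is at least $\lambda V$.

The last example shows that a bound on the ratio of slopes is needed. Two other features of the model are needed as well.

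*The triangle inequality.* Let $a_i=i$ and $b_i=1$. Let shipments between consecutive regions be free, and let all others cost $N$. Then $V=N(N^2-1)/24$. A bloc trades only within its runs of consecutive regions, and a run of length $j$ gains $j(j^2-1)/24$. So $V_k\le N(k^2-1)/24$, and $V_k/V\to0$ as $N\to\infty$.

*A single commodity.* Take a bipartite cubic graph of girth greater than $k$, and partition its edges into three perfect matchings, one for each of three independent commodities. A commodity travels free along its own matching and at cost 1 between all other pairs, so (H1) holds. For each commodity let $b=1$ everywhere, with $a=1$ on one side of the graph and $a=2$ on the other. Each edge inside a bloc then contributes $1/4$, and nothing else contributes. Blocs of at most $k$ regions induce forests, so they contain fewer than $N$ of the $3N/2$ edges. Thus, however large $k$ is, blocs common to the three commodities may realize less than $2/3$ of the gains.

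Theorem 1 also yields a statement in which prices and costs do not appear. Regard a nonnegative matrix as a flow from its rows to its columns, so that $\|y\|^2$ is the sum of the squares of its row and column sums.

**Theorem 3.** *For every nonnegative matrix $x$ and every $k\ge2$, there is a random nonnegative $k$-limited matrix $X$ such that $\mathbb EX=x$ and, in every realization, $\|Y\|^2\le\frac{k}{k-1}\|y\|^2$. In particular,*
$$
\mathbb E\|Y-y\|^2\le\frac{\|y\|^2}{k-1}.
$$
*Both constants are best possible.*

For a matrix with one row, the variance bound follows from $k-1$ independent samples, as in Maurey's argument [6]. The passage below from an approximation guarantee to a convex decomposition is the method of Carr and Vempala [2].

**Proof.** The matrix $x$ is a convex combination of matrices that have the same row and column sums and are carried by forests. We may therefore assume that $x$ is carried by an alternating forest $F$, and that $\|y\|=1$.

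Let $\mathcal D$ be the compact set of nonnegative $k$-limited flows $x'$ on $F$ with $\|y'\|^2\le k/K$. It contains the zero flow. If $x$ is not in the convex hull of $\mathcal D$, there is a vector $g$ with $\langle g,x\rangle=1$ and $\langle g,x'\rangle<1$ for all $x'\in\mathcal D$.

For this $g$ we have $\max\varphi\ge\varphi(x)=\frac12$. Theorem 1 gives a $k$-limited flow $x^*$ with $\langle g,x^*\rangle=\|y^*\|^2\ge K/k$. The flow $x'=\sqrt{k/K}\;x^*/\|y^*\|$ lies in $\mathcal D$ and has $\langle g,x'\rangle\ge1$, a contradiction. So $x$ is a convex combination of members of $\mathcal D$, and this defines $X$. The variance bound follows from $\mathbb E\|Y-y\|^2=\mathbb E\|Y\|^2-\|y\|^2$.

For sharpness, take a single row with $M$ entries equal to $1/M$. A $k$-limited row has at most $K$ nonzero entries. If its sum is $u$, then $\|Y\|^2\ge u^2k/K$. Thus $\mathbb EX=x$ forces $\mathbb E\|Y\|^2\ge k/K$, while $\|y\|^2=1+1/M\to1$. $\square$

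## 5. An alternative cutting rule

The cuts made by Algorithm C depend on $k$. If the truncation in (6) is dropped, one sequence of cuts serves every $k$, with a bound on the loss that is less than twice as large. Read backwards, this sequence is a run of Algorithm A1 of [3].

That algorithm starts with every region as a separate coalition. A cycle selects two coalitions such that some shipment from the first to the second is profitable, and opens a most profitable arc in that direction. The flow on this arc is increased, with prices moving uniformly within each coalition. The coalitions merge when the profit margin reaches zero. If an internal flow reaches zero first, a coalition is split. Glassey reported that splits were rare in his computations.

**Theorem 4.** *Assume* (H1) *and linear curves with equal slopes. For all vectors $a$ outside finitely many hyperplanes, Algorithm A1 has a run that reaches equilibrium in at most $N-1$ cycles without a split, and has the following property. For every $k\ge2$, the last state in which all coalitions have at most $k$ members has payoff at least*
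$$
\Bigl(1-\frac1{\lfloor k/2\rfloor+1}\Bigr)V .
$$

**Proof.** Normalize the slopes to 1 and start from an alternating equilibrium forest. Repeatedly cut a largest tree at an arc minimizing $x_e/s_e$, until no arcs remain. By Lemma 1 with $r=n$, all flows remain nonnegative. Within each current tree the prices differ from the equilibrium prices by a constant, so (2) holds inside that tree.

For a fixed directed tree, the equations $p_j-p_i=c_{ij}$ on its arcs, together with flow conservation, determine each arc flow as an affine function of $a$. Up to sign, its linear part is the sum of $a_i-\bar a$ over one side of the arc, where $\bar a$ is the mean over the tree. This function is not constant. Hence, outside finitely many hyperplanes, all arcs of the current trees carry positive flow.

Consider the cut of an arc $e$ whose tail lies in the part $S$ and whose head lies in the part $S'$. It lowers the prices in $S$ by $x_e/|S|$ and raises those in $S'$ by $x_e/|S'|$. Before the cut, $e$ had profit margin zero and no arc from $S$ to $S'$ had a positive margin. After the cut, $e$ is therefore a most profitable arc from $S$ to $S'$, and its margin is positive. Algorithm A1 may select it. As its flow is restored, the internal flows move linearly between positive values, so no split occurs. The reversed sequence is thus a run of A1.

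It remains to bound the payoff. Consider a cut of a tree with $n\ge3$ nodes into parts of sizes $m\ge s$, and let $\alpha=\min_e x_e/s_e$. By (3), a centroid $i$ has $|y_i|\ge\alpha(n-1)$. Since $y$ sums to zero on the tree, $\|y\|^2\ge\alpha^2n(n-1)$. By (5),
$$
\ell^2=\frac{\alpha^2sn}{m}\le\frac{s}{m(n-1)}\|y\|^2,
$$
which is equivalent to
$$
\frac m{m-1}\bigl(\|y^1\|^2+\|y^2\|^2\bigr)\ge\frac n{n-1}\|y\|^2. \tag{17}
$$

Fix $k$ and put $H=\lfloor k/2\rfloor+1$. Give a tree with $j$ nodes the weight $J/(J-1)$, where $J=\max(j,H)$. These weights are nonincreasing in $j$ and lie between $1$ and $H/(H-1)$.

Until all trees have at most $k$ nodes, each cut has $n>k$, and hence $m\ge H$. By (17), the weighted sum of the squared norms of the net imports does not decrease during these cuts. At their end, the unweighted sum is therefore at least $1-1/H$ times its initial value. By (13), the same holds for the payoff. $\square$

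This run is constructed from a known equilibrium. Theorem 4 shows that splits can be avoided, but it does not supply a selection rule that avoids them without that knowledge.

## References

[1] T. Carnes and D.B. Shmoys, "Primal-dual schema for capacitated covering problems", *Mathematical Programming* 153 (2015) 289–308.

[2] R. Carr and S. Vempala, "Randomized metarounding", *Random Structures and Algorithms* 20 (2002) 343–352.

[3] C.R. Glassey, "A quadratic network optimization model for equilibrium single commodity trade flows", *Mathematical Programming* 14 (1978) 98–107.

[4] S.M. Goldman and R.M. Starr, "Pairwise, t-wise, and Pareto optimalities", *Econometrica* 50 (1982) 593–606.

[5] A. Mas-Colell, "A refinement of the core equivalence theorem", *Economics Letters* 3 (1979) 307–310.

[6] G. Pisier, "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V (École Polytechnique, Palaiseau, 1981).

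[7] P.A. Samuelson, "Spatial price equilibrium and linear programming", *American Economic Review* 42 (1952) 283–303.

[8] H. Späth, "Anticlustering: maximizing the variance criterion", *Control and Cybernetics* 15 (1986) 213–218.

[9] T. Takayama and G.G. Judge, *Spatial and temporal price and allocation models* (North-Holland, Amsterdam, 1971).

[10] M. Wooders, "The theory of clubs and competitive coalitions", *Annual Review of Economics* 4 (2012) 595–626.
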